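# Exact minimaxity of group feature screening via the F statistic under normal random designs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Group screening keeps a group of covariates when its F statistic exceeds a threshold. The usual justification, that the F-test maximizes the minimum power, is a theorem about fixed designs. For jointly normal data with an unknown covariance matrix, it becomes the minimax problem for the $R^2$-test, which Giri and Kiefer solved in 1964 for two covariates and four observations. In this model we prove that the F-test is exactly minimax for every sample size $n$, group size $q\le n-2$, level, and alternative value of the multiple correlation, even when the null value is not zero. For larger groups, no test improves on a coin toss in the worst case. The same proof gives the minimaxity of Hotelling's $T^2$-test in every dimension. It follows that F screening, with suitably allocated levels, has the largest worst-case true positive rate among all procedures with a given bound on the expected number of false positives. In contrast, keeping a fixed number of groups with the largest F statistics is not minimax for independent groups of a common size $2\le q\le n-2$, one of which is active.

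**KEYWORDS** Feature screening; Hotelling's $T^2$; Hunt–Stein theorem; Minimax test; Multiple correlation

## 1. Introduction

When covariates far outnumber observations, an analysis often starts by discarding most of them. Fan and Lv (2008) proposed to keep the covariates most correlated with the response, and gave conditions under which all relevant ones survive. In a genome-wide association study, the natural unit is a gene containing many correlated variants. Song and Xie (2019) therefore screened whole groups by their F statistics, and established a sure screening property for group sizes proportional to the sample size. They chose the F-test because it maximizes the minimum power against an overall group effect.

For a fixed design, this property follows from the Hunt–Stein theorem (Lehmann and Romano 2005, Sec. 8.5). In a screening study, however, the covariates are sampled together with the response, and their covariance matrix is unknown. The effect of a group is then measured by its squared population multiple correlation $\rho^2$, and the F-test is the test based on the sample value $R^2$. The symmetry group of this problem contains the general linear group. With two or more covariates, the Hunt–Stein theorem does not apply to that group, and examples of Stein show that its conclusion can fail.

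The minimaxity of the $R^2$-test and of Hotelling's $T^2$-test is an old problem of normal multivariate analysis. Simaika (1941) proved that each is most powerful among tests whose power depends only on the relevant scalar parameter. Both are admissible (Kiefer and Schwartz 1965) and locally minimax (Giri and Kiefer 1964a). Giri, Kiefer, and Stein (1963) proved exact minimaxity of $T^2$ for two variables and three observations. Giri and Kiefer (1964b) did the same for $R^2$ with two covariates and four observations. These proofs solve an integral equation for a least favorable prior and then verify that the solution is nonnegative.

That analytic approach was continued by Linnik, Pliss, and Shalaevskii (1966) and by Shalaevskii (1971a, 1971b). As we understand the secondary literature (e.g., Giri 2004), it reaches arbitrary sample sizes in the lowest dimension, although the $T^2$ result is sometimes quoted without this restriction. We have not been able to consult Shalaevskii's papers, and we claim no priority for the cases they contain. We know of no proof for $R^2$ with three or more covariates, and of none for a nonzero null value with two or more.

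We prove exact minimaxity of both tests in every dimension, for zero and nonzero null values, in the normal model with unrestricted covariance. Our reduction to the triangular group is that of Giri, Kiefer, and Stein. The new step is to show that the weighted difference between the powers of a competing invariant test and the F-test obeys a minimum principle. This avoids the integral equation. The principle comes from a Markov kernel on the parameter space, assembled from one-dimensional kernels of the beta-gamma type studied by Carmona, Petit, and Yor (1998).

For screening, the result separates two common rules. Thresholding the F statistics is exactly minimax, whereas ranking them need not be. Ranking is known to be optimal among rules that use only one statistic per group, when these statistics are independent and have a monotone likelihood ratio (Eaton 1967). Butucea et al. (2023) study minimax group selection in a sequence model with known noise covariance. Our competitors may use all of the data, and the covariance is unknown.

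Section 2 defines the procedure, and Sec. 3 states its properties. Section 4 treats case-control data, the ultrahigh dimensional limit, and very large groups. Section 5 discusses limitations. All proofs are in the Supplementary material, after the references.

## 2. Group screening procedure

We observe $n\ge3$ independent copies of $(y,x_1,\ldots,x_r)$, where $y$ is the response and $x_j\in\mathbb R^{q_j}$ is the $j$th group. Write $\mathbf Y$ for the response vector, $\mathbf X_j$ for the $n\times q_j$ matrix of group $j$, and $N=n-1$. The effect of group $j$ is

$$\rho_j^2=\frac{\operatorname{Cov}(y,x_j)\operatorname{Var}(x_j)^{-1}\operatorname{Cov}(x_j,y)}{\operatorname{Var}(y)}.$$

It is zero exactly when all slopes in the population regression of $y$ on $x_j$ are zero.

For $q_j<N$, let $R_j^2$ be the coefficient of determination from regressing $\mathbf Y$ on $\mathbf X_j$ with an intercept. The F statistic is

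$$F_j=\frac{R_j^2/q_j}{(1-R_j^2)/(N-q_j)}.$$

Given a budget $m\in(0,r)$ of false positives, *F screening* has three steps.

1. Choose levels $\alpha_1,\ldots,\alpha_r\in[0,1]$ whose sum is at most $m$.
2. If $q_j<N$, keep group $j$ when $F_j$ exceeds the upper $\alpha_j$ quantile of the $F_{q_j,N-q_j}$ distribution.
3. If $q_j\ge N$, keep group $j$ with probability $\alpha_j$, regardless of the data.

Song and Xie (2019) obtain their threshold from a normal approximation. Their rule has the form of Step 2, with $\alpha_j$ equal to its actual level.

## 3. Property of group screening

Let $\mathcal D=\{j:\rho_j^2>0\}$ be the set of active groups, and let $\hat{\mathcal D}$ be the set that is kept. A competing test or procedure may be any measurable, possibly randomized, function of all the data. By a *model* we mean a distribution satisfying the following condition.

**(C1)** The vector $(y,x_1,\ldots,x_r)$ is normal, with an arbitrary mean and an arbitrary positive definite covariance matrix.

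Under (C1), a group of size $q<N$ with $\rho^2=h$ is kept at level $\alpha$ with probability

$$\pi_q(\alpha,h)=\sum_{k\ge0}\frac{\Gamma(N/2+k)}{\Gamma(N/2)\,k!}\,h^k(1-h)^{N/2}\,P\Big\{\mathrm{Beta}\Big(\frac q2+k,\frac{N-q}2\Big)>c\Big\},\tag{1}$$

where $c$ is the upper $\alpha$ quantile of $\mathrm{Beta}(q/2,(N-q)/2)$ (Muirhead 1982, Sec. 5.2). For $0<\alpha<1$, this is strictly increasing in $h$. For $q\ge N$, put $\pi_q(\alpha,h)=\alpha$. In both cases $\pi_q(\alpha,0)=\alpha$, and $\alpha\mapsto\pi_q(\alpha,h)$ is a continuous increasing bijection of $[0,1]$.

We first state the lemma behind the minimum principle. Let $S_a$ denote a chi variable with $a$ degrees of freedom multiplied by an independent fair sign. For $q\le N$ and $\xi\in[0,\infty)^q$, write $|\xi|=\sum_i\xi_i$ and define

$$Z_i(\xi)=\sqrt{\xi_i}\,S_{N-i+1}+\Big(\sum_{l>i}\xi_l\Big)^{1/2}g_i,\qquad K(\xi,v)=E\exp\{v^TZ(\xi)\}.\tag{2}$$

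Here the $g_i$ are standard normal, and all the variables $S$ and $g$ are independent. In the proofs, $\xi$ divides the effect $\rho^2=|\xi|$ among the covariates, and $K$ determines the likelihood ratio.

**Lemma 1.** *Let $1\le q<N$, $\xi\in[0,\infty)^q$ and $t\ge0$. There is a random vector $\xi'\in[0,\infty)^q$ such that $|\xi'|\le|\xi|+t$ and*

$$EK(\xi',v)=e^{t\|v\|^2/2}K(\xi,v)\qquad\text{for all }v\in\mathbb R^q.$$

Thus adding spherical normal noise to $Z(\xi)$ has the same effect as moving $\xi$ at random, and this move increases $|\xi|$ by at most $t$.

**Theorem 1.** *(Minimax Property of the F-test) Assume (C1) with one group, of any size $q$. Let $\alpha\in[0,1]$ and $0\le h_0<h_1<1$. If a test $\phi$ satisfies $E\phi\le\pi_q(\alpha,h_0)$ in every model with $\rho^2=h_0$, then*

$$\inf_{\rho^2=h_1}E\phi\le\pi_q(\alpha,h_1).$$

*Hence, for $q\le n-2$, the F-test maximizes the minimum power over $\rho^2\ge h_1$ among all tests of $\rho^2\le h_0$ of the same size. For $q\ge n-1$, no test has minimum power above its size.*

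For $h_0=0$, the same test is minimax for every $h_1$. The envelope power function depends only on $\rho^2$, by invariance, so the F-test is also most stringent.

We now turn to many groups. Call a procedure *valid* if $E|\hat{\mathcal D}\setminus\mathcal D|\le m$ in every model. F screening is valid whatever the dependence between groups. Let $\mathcal M_j(h)$ be the set of models in which $\rho_j^2=h$ and the vectors $(y,x_j)$ and $x_l$, $l\ne j$, are mutually independent. For given $s\ge1$ and $h\in(0,1)$, we use the following signal condition.

**(C2)** $1\le|\mathcal D|\le s$, and $\rho_j^2\ge h$ for all $j\in\mathcal D$.

By the properties of $\pi_q$, there are unique levels $\alpha_j^*$ and a unique $\omega\in(0,1)$ such that

$$\sum_{j=1}^r\alpha_j^*=m,\qquad \pi_{q_j}(\alpha_j^*,h)=1-\omega\quad(j=1,\ldots,r).\tag{3}$$

For groups of equal size, $\alpha_j^*=m/r$ for every $h$.

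**Theorem 2.** *(Minimax Screening Property) Assume (C1).*

*(a) For every valid procedure, there are levels with $\sum_j\alpha_j\le m$ such that*

$$\inf_{\mathcal M_j(h')}P(j\in\hat{\mathcal D})\le\pi_{q_j}(\alpha_j,h')\qquad\text{for all }j\text{ and all }h'\in(0,1).$$

*(b) Over all valid procedures,*

$$\max_{\hat{\mathcal D}}\ \inf_{\text{(C2)}}E\frac{|\hat{\mathcal D}\cap\mathcal D|}{|\mathcal D|}=1-\omega,\qquad\omega\le\inf_{\hat{\mathcal D}}\ \sup_{\text{(C2)}}P(\mathcal D\not\subseteq\hat{\mathcal D})\le s\omega.$$

*F screening with the levels (3) attains the maximum and satisfies the upper bound $s\omega$.*

By part (a), each valid procedure is matched in the worst case by one F screening rule, simultaneously for all groups and all signal strengths. The next result shows that this is a property of thresholding, and does not extend to every natural use of the F statistics.

**Theorem 3.** *(Ranking Is Not Minimax) Suppose all groups have size $q$, with $2\le q\le n-2$. Let $1\le k<r$ and $0<h<1$. Consider the union of the classes $\mathcal M_j(h')$ over all $j$ and all $h'\in[h,1)$. Some procedure that keeps exactly $k$ groups has a strictly larger infimum of $P(\mathcal D\subseteq\hat{\mathcal D})$ over this union than the rule that keeps the $k$ groups with the largest F statistics.*

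## 4. Application examples

### 4.1. Case-control data

Suppose that $\mathbf Y$ is a fixed vector of case and control labels, and that a group is normal within each class with a common covariance matrix. The F statistic of Sec. 2 is then a constant multiple of the two-sample $T^2$ statistic. Let $\lambda$ denote the noncentrality parameter of $T^2$.

**Theorem 4.** *Consider the one-sample or two-sample normal problem in dimension $q$, with an unknown positive definite covariance matrix (common to both samples) and at least $q$ degrees of freedom for estimating it. Let $\phi^*$ reject when $T^2$ exceeds a positive constant, and let $0\le\lambda_0<\lambda_1$. If $E\phi\le E\phi^*$ whenever $\lambda=\lambda_0$, then the infimum of $E\phi$ over $\lambda=\lambda_1$ is at most the power of $\phi^*$ at $\lambda_1$.*

### 4.2. The ultrahigh dimensional limit

In the regime of Song and Xie (2019), Theorem 2 gives the best possible rate of sure screening, including its constant.

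**Corollary 1.** *Assume (C1), with all groups of size $q$ and $q/n\to a\in(0,1)$. Let $0<\kappa<1/2$ and $B,C>0$. Suppose $h=Cn^{-\kappa}$, $\log(r/m)\sim Bn^{1-2\kappa}$ and $\log s=o(n^{1-2\kappa})$. Then, over valid procedures,*

$$\inf_{\hat{\mathcal D}}\sup_{\text{(C2)}}P(\mathcal D\not\subseteq\hat{\mathcal D})=\exp\Big[-\Big\{\Big(\frac C2\sqrt{\frac{1-a}a}-\sqrt B\Big)_+^2+o(1)\Big\}n^{1-2\kappa}\Big].$$

*F screening at level $m/r$ attains this rate.*

### 4.3. Very large groups

The data analyzed by Song and Xie (2019) have $n=504$, and the 28 groups larger than the sample were left out. Under (C1), Theorem 1 shows that no test could have offered a nontrivial power guarantee for such groups.

Little can be guaranteed just below this limit either. For $q=n-3$, the series (1) sums to

$$\pi_q(\alpha,h)=1-(1-\alpha)\Big\{\frac{1-h}{1-h(1-\alpha)^{2/q}}\Big\}^{(n-1)/2}.$$

Take $n=504$, $q=501$ and $\alpha=0.05$. Even if the group explains half the variance of the response, the minimax power is only about $0.098$.

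## 5. Discussion

The results are exact in finite samples, and they give a direct answer to the choice of a group statistic. If the data are normal and nothing is known about the covariance matrix or the direction of the effect, then no procedure has a better worst-case true positive rate than F screening with the levels (3).

Each of these qualifications matters. The worst case ranges over all covariance matrices, including badly conditioned ones, and over all coefficient vectors. Under sparsity and weak correlation, other tests can be much more powerful (Arias-Castro, Candès, and Plan 2011). Genotypes are not normal, so Sec. 4.3 is only a guide for such data. Activity is defined by the marginal regression on each group, as in Song and Xie (2019), and we make no claim about the support of a joint regression.

Two questions remain open here. Theorem 3 does not quantify how much ranking loses. Our proof also uses the fact that the invariant statistic is a scalar, so it does not cover a multivariate response.

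## Supplementary material

### S1. Proof of Lemma 1

We begin in one dimension. The following is an intertwining relation of the kind in Carmona, Petit, and Yor (1998). We prove it directly, since we need the bound on the support.

**Lemma S1.** *Let $a\ge2$. For $x,t\ge0$ there is a probability measure $\mu^a_{x,t}$ on $[0,x+t]$, weakly continuous in $(x,t)$, with the following property. If $x'\sim\mu^a_{x,t}$, $S_a$ and $g\sim N(0,1)$ are independent, then $\sqrt{x'}S_a$ and $\sqrt xS_a+\sqrt t\,g$ have the same law.*

*Proof.* Define a linear operator on polynomials by

$$\mathcal A1=0,\qquad\mathcal Ax^k=\frac{k(2k-1)}{2k+a-2}\,x^{k-1}\quad(k\ge1).$$

It lowers the degree, so $e^{t\mathcal A}f(x)$ is a polynomial in $(x,t)$ for each polynomial $f$.

Let $V\sim\mathrm{Beta}(a/2-1,1)$, with $V=0$ if $a=2$. Then $1-EV^k=2k/(2k+a-2)$ for $k\ge1$. Checking monomials gives

$$\mathcal Af(x)=f'(x)+\frac{a-1}{2x}E\{f(Vx)-f(x)\}\quad(x>0),\qquad\mathcal Af(0)=\frac{f'(0)}a.\tag{4}$$

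*Positivity.* Let $T>0$, and let $f$ be a polynomial that is nonnegative on $[0,T]$. For $\varepsilon>0$, put

$$u(x,t)=e^{t\mathcal A}f(x)+\varepsilon(1+t),\qquad\text{so that}\qquad u_t=\mathcal Au+\varepsilon.$$

We claim that $u>0$ on $\{x\ge0,\ 0\le t<T,\ x+t\le T\}$. Otherwise, by compactness, there is a first time $t_0\in(0,T)$ at which $u(x_0,t_0)=0$ for some $x_0\in[0,T-t_0]$. Then $u>0$ at earlier times, and $u(\cdot,t_0)\ge0$ on $[0,T-t_0]$.

- Suppose $x_0>0$. Since $u(x_0+\eta,t_0-\eta)>0$ for small $\eta>0$, we have $u_t-u_x\le0$ at $(x_0,t_0)$. But (4) gives $u_t-u_x=\varepsilon+\frac{a-1}{2x_0}Eu(Vx_0,t_0)>0$.
- Suppose $x_0=0$. Then $u_t\le0$ and $u_x\ge0$ at $(0,t_0)$. But (4) gives $u_t=u_x/a+\varepsilon>0$.

This proves the claim. Letting $\varepsilon\to0$ and using continuity, we get $e^{t\mathcal A}f(x)\ge0$ whenever $x+t\le T$.

The functional $f\mapsto e^{t\mathcal A}f(x)$ therefore maps $1$ to $1$ and is nonnegative on polynomials that are nonnegative on $[0,x+t]$. By the Weierstrass and Riesz theorems, it is integration against a probability measure $\mu^a_{x,t}$ on $[0,x+t]$. For $x=t=0$ this is the point mass at zero. The moments are polynomials in $(x,t)$, which gives weak continuity.

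*The identity in law.* For an even polynomial $p$, let $\Lambda p(x)=Ep(\sqrt xS_a)$. Since $ES_a^{2k}=(2k+a-2)ES_a^{2k-2}$, we have $\mathcal A\Lambda p=\Lambda(p''/2)$. Exponentiating,

$$Ep(\sqrt{x'}S_a)=e^{t\mathcal A}\Lambda p(x)=\Lambda\Big(\sum_{k\ge0}\frac{t^kp^{(2k)}}{2^kk!}\Big)(x)=Ep(\sqrt xS_a+\sqrt t\,g).$$

Both variables are symmetric and have finite moment generating functions, so their laws agree. ∎

*Proof of Lemma 1.* Put $a_i=N-i+1$, which is at least 2 because $q<N$. Set $t_q=t$. For $i=q,q-1,\ldots,1$ in turn, draw

$$\xi_i'\sim\mu^{a_i}_{\xi_i,t_i},\qquad\text{and set}\qquad t_{i-1}=t_i+\xi_i-\xi_i'.$$

The support bound in Lemma S1 gives $t_{i-1}\ge0$, so the construction is well defined. By induction,

$$t_i+\sum_{l>i}\xi_l'=t+\sum_{l>i}\xi_l\qquad(0\le i\le q).\tag{5}$$

The case $i=0$ gives $|\xi'|\le|\xi|+t$.

Fix $v$ and let $k_i(x)=E\exp(v_i\sqrt xS_{a_i})$. By (2), $K(\xi,v)=\prod_iK_i(\xi)$, where

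$$K_i(\xi)=k_i(\xi_i)\exp\Big(\frac{v_i^2}2\sum_{l>i}\xi_l\Big)$$

depends only on $\xi_i,\ldots,\xi_q$. Lemma S1 and (5) give

$$E\{K_i(\xi')\mid\xi'_{i+1},\ldots,\xi'_q\}=k_i(\xi_i)\exp\Big\{\frac{v_i^2}2\Big(t_i+\sum_{l>i}\xi_l'\Big)\Big\}=e^{tv_i^2/2}K_i(\xi).$$

The right side is not random. Integrating out $\xi_1'$, then $\xi_2'$, and so on proves the lemma. ∎

### S2. Reduction to triangular invariance

Let $G$ be the group generated by three kinds of transformations of the data:

- adding a constant to any column;
- multiplying $\mathbf Y$ by a positive number;
- multiplying any $\mathbf X_j$ on the right by an upper triangular matrix with positive diagonal.

This is a solvable Lie group. It preserves (C1), every $\rho_j^2$, and every class $\mathcal M_j(h)$. We need the following form of the Hunt–Stein theorem.

**Lemma S2.** *Suppose tests $\phi_1,\ldots,\phi_r$ satisfy a collection of constraints, each of the form "$\sum_jc_jE\phi_j\le c_0$ for all models in $\mathcal M$", where $\mathcal M$ is a $G$-invariant set of models. Then some $G$-invariant tests satisfy the same constraints.*

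*Proof.* Every model has a Lebesgue density. The vectors of tests that satisfy the constraints therefore form a nonempty, convex, weak-star compact subset of $(L^\infty)^r$. The group $G$ acts on this set by continuous affine maps. The Markov–Kakutani theorem, applied successively along the derived series of $G$, gives a common fixed point. Its components are almost invariant. For a continuous action of a Lie group, an almost invariant test is almost everywhere equal to an invariant one (Lehmann and Romano 2005, Theorem 6.5.1). ∎

Now consider one group. Center the columns, and identify the space of centered vectors isometrically with $\mathbb R^N$. The data become $N$ independent mean-zero rows, which we again write as $(\mathbf Y,\mathbf X)$.

For $q\le N$, write $\mathbf X=\mathbf Q\mathbf U$, where $\mathbf Q$ has orthonormal columns and $\mathbf U$ is upper triangular with positive diagonal. An invariant test is almost surely a function of $(\mathbf Y/\|\mathbf Y\|,\mathbf Q)$. Put

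$$v=\mathbf Q^T\mathbf Y/\|\mathbf Y\|,\qquad\text{so that}\qquad R^2=\|v\|^2.$$

For $q>N$, the first $N$ columns almost surely span $\mathbb R^N$, and an element of $G$ turns the other columns into zero. An invariant test then depends only on $\mathbf Y$ and the first $N$ columns.

For $\|b\|<1$, let $P_b$ be the mean-zero model in which $(y,x)$ has precision matrix

$$\begin{pmatrix}1&-b^T\\-b&I_q\end{pmatrix}.$$

Equivalently, $\operatorname{Var}(y)=1/(1-\|b\|^2)$, and $x-yb$ is standard normal and independent of $y$. Hence $\rho^2=\|b\|^2$. Every model is carried to some $P_b$ by $G$: remove the means, whiten $\operatorname{Var}(x\mid y)$ by a triangular matrix, and rescale $y$.

Let $W\sim\chi^2_N$. For $q\le N$ and $\|v\|\le1$, define

$$H(\xi,v)=E\,K(\xi,\sqrt W\,v).$$

Write $\bar E_\xi$ for the average of $E_b$ over the $2^q$ choices of signs in $b_i=\pm\sqrt{\xi_i}$.

**Lemma S3.** *Let $q\le N$ and $|\xi|<1$. Then $\|Z(\xi)\|^2\sim|\xi|\chi^2_N$ and $H(\xi,v)\le(1-\sqrt{|\xi|})^{-N}$. Every invariant test $\psi$ satisfies*

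$$\bar E_\xi\psi=(1-|\xi|)^{N/2}E_0\{\psi H(\xi,v)\}.\tag{6}$$

*Proof.* The density of the centered data under $P_b$ with respect to $P_0$ is

$$(1-\|b\|^2)^{N/2}\exp(\mathbf Y^T\mathbf Xb)=(1-\|b\|^2)^{N/2}\exp(\|\mathbf Y\|\,v^T\mathbf Ub).$$

Under $P_0$, the objects $\|\mathbf Y\|^2\sim\chi^2_N$, $\mathbf Y/\|\mathbf Y\|$, $\mathbf Q$ and $\mathbf U$ are independent. By Bartlett's decomposition (Muirhead 1982, Sec. 3.2), the entries of $\mathbf U$ are independent, with $U_{ii}\sim\chi_{N-i+1}$ and $U_{il}\sim N(0,1)$ for $l>i$. With independent fair signs in $b$, the vector $\mathbf Ub$ thus has the law of $Z(\xi)$. Integrating out $\|\mathbf Y\|$, $\mathbf U$ and the signs gives (6).

Also $\|\mathbf Ub\|^2=\|\mathbf Xb\|^2\sim|\xi|\chi_N^2$ under $P_0$. Writing $\|Z(\xi)\|^2=|\xi|W'$, we have $\sqrt W\,v^TZ(\xi)\le\sqrt{|\xi|}\,(W+W')/2$. This gives the bound on $H$. ∎

### S3. The minimum principle and the proofs of Theorems 1 and 2

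**Lemma S4.** *Let $q<N$, $0<c<1$ and $\phi_c=1\{R^2>c\}$. Let $\psi$ be an invariant test that is not almost surely equal to $\phi_c$. If $\bar E_{\xi^0}\psi\le\bar E_{\xi^0}\phi_c$ for some $\xi^0$ with $|\xi^0|<h_1<1$, then $\bar E_\xi\psi<\bar E_\xi\phi_c$ for some $\xi$ with $|\xi|=h_1$.*

*Proof.* On the simplex $\{\xi\ge0:|\xi|\le h_1\}$, define

$$f(\xi)=E_0\{(\psi-\phi_c)H(\xi,v)\}=(1-|\xi|)^{-N/2}\,\bar E_\xi(\psi-\phi_c).$$

Power functions are continuous in $b$, so $f$ attains its minimum $M$, and $M\le f(\xi^0)\le0$. We show that no point with $|\xi|<h_1$ is a minimizer.

Take such a point, and put $t=h_1-|\xi|\in(0,1)$. Apply Lemma 1 with starting point $(1-tc)\xi$ and time $t$. The resulting $\xi'$ lies in the simplex.

We use two elementary identities. First, $K(\gamma\xi,v)=K(\xi,\sqrt\gamma\,v)$ for $\gamma>0$. Second, for $\tau<1$ and nonnegative $p$,

$$E\{e^{\tau W/2}p(W)\}=(1-\tau)^{-N/2}Ep\{W/(1-\tau)\}.$$

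For each fixed $v$ with $\|v\|\le1$, these identities and Lemma 1 give

$$\begin{aligned}(1-tc)^{N/2}EH(\xi',v)&=(1-tc)^{N/2}E\big\{e^{tW\|v\|^2/2}K\big((1-tc)\xi,\sqrt Wv\big)\big\}\\&=\gamma^{N/2}H(\gamma\xi,v),\qquad\text{where }\gamma=\frac{1-tc}{1-t\|v\|^2}.\end{aligned}\tag{7}$$

Since $Z(\xi)$ is symmetric, $H(\gamma\xi,v)=E\cosh\{\sqrt{\gamma W}\,v^TZ(\xi)\}$. So $\gamma^{N/2}H(\gamma\xi,v)$ is strictly increasing in $\gamma$. Moreover, $\gamma-1$ has the sign of $\|v\|^2-c$. Therefore

$$(1-tc)^{N/2}EH(\xi',v)-H(\xi,v)$$

is positive for $\|v\|^2>c$ and negative for $\|v\|^2<c$.

On the first region $\psi-\phi_c\le0$, and on the second $\psi-\phi_c\ge0$. The boundary is a null set, and $\psi\ne\phi_c$ with positive probability. Multiplying the last display by $\psi-\phi_c$ and taking $E_0$ thus gives a strictly negative number. By Fubini's theorem and $M\le0$,

$$f(\xi)>(1-tc)^{N/2}Ef(\xi')\ge(1-tc)^{N/2}M\ge M.$$

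Hence every minimizer has $|\xi|=h_1$. In particular $\xi^0$ is not a minimizer, and so $M<f(\xi^0)\le0$. ∎

*Proof of Theorem 1.* The case $\alpha=1$ is trivial. If $\alpha=0$, then $\phi=0$ almost everywhere. So let $0<\alpha<1$.

By Lemma S2, there is an invariant $\psi$ that satisfies the same bound at $\rho^2=h_0$ and whose infimum power at $\rho^2=h_1$ is at least that of $\phi$. It suffices to bound the infimum power of $\psi$.

Suppose $q<N$, and let $c$ be as in (1). If $\psi=\phi_c$ almost surely, there is nothing to prove. Otherwise, Lemma S4 applies with any $\xi^0$ such that $|\xi^0|=h_0$. It gives $\bar E_\xi\psi<\pi_q(\alpha,h_1)$ for some $|\xi|=h_1$. At least one of the models in this average has power below $\pi_q(\alpha,h_1)$.

Suppose $q\ge N$. Taking the columns after the $N$th to be independent noise, we may assume $q=N$. Let $\xi=(0,\ldots,0,h)$. Since $S_1$ is standard normal, $Z(\xi)\sim N(0,hI_N)$. Also $\|v\|=1$, so $H(\xi,v)=Ee^{hW/2}=(1-h)^{-N/2}$. By (6), $\bar E_\xi\psi=E_0\psi$ for every $h$. Taking $h=h_0$ shows that $E_0\psi\le\alpha$, and taking $h=h_1$ gives the required bound.

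The minimax statement follows because $\pi_q(\alpha,h)$ is nondecreasing in $h$. ∎

*Proof of Theorem 2.* (a) Let $\phi_j$ be the conditional probability, given the data, that $j\in\hat{\mathcal D}$. Put $p_j(h')=\inf_{\mathcal M_j(h')}E\phi_j$. Let $\mathcal M_0$ be the set of models in which $y,x_1,\ldots,x_r$ are mutually independent. Then

$$\sum_jE\phi_j\le m\ \text{ on }\mathcal M_0,\qquad E\phi_j\ge p_j(h')\ \text{ on }\mathcal M_j(h')\ \text{ for all }j,h'.$$

Lemma S2 gives invariant tests $\psi_j$ with the same properties. Let $\alpha_j$ be the expectation of $\psi_j$ when all variables are independent standard normal. Then $\sum_j\alpha_j\le m$.

Integrate $\psi_j$ over independent standard normal values of all groups other than $j$. This gives an invariant test for group $j$ alone. By invariance, its rejection probability is $\alpha_j$ in every null model. Its power is at least $p_j(h')$ whenever $\rho_j^2=h'$. Theorem 1 with $h_0=0$ gives $p_j(h')\le\pi_{q_j}(\alpha_j,h')$.

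(b) F screening with the levels (3) misses each active group with probability at most $\omega$. Linearity of expectation and the union bound give its two guarantees.

Conversely, take any valid procedure and the levels from (a). Since $\sum_j\alpha_j\le\sum_j\alpha_j^*$, some $j$ has $\alpha_j\le\alpha_j^*$. Then $p_j(h)\le1-\omega$. The models in $\mathcal M_j(h)$ satisfy (C2) with $\mathcal D=\{j\}$, and both converse bounds follow. ∎

### S4. Proof of Theorem 3

In $\mathcal M_j(h')$, the statistics $R_l^2$, $l\ne j$, are independent null beta variables, independent of $R_j^2$. The success probability of ranking is therefore a function $\sigma(h')$ of $h'$ alone. By (1), it is strictly increasing.

Let $v_j$ be the vector $v$ for group $j$. When all variables are independent standard normal, the $v_j$ are independent. Each has the law of the first $q$ coordinates of a uniform unit vector in $\mathbb R^N$, and so has a positive density on the open unit ball.

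Let $\Psi$ be the set of measurable maps $\psi(v_1,\ldots,v_r)\in[0,1]^r$ that have coordinate sum $k$ and are even in each coordinate of each $v_j$. Every such map gives the inclusion probabilities of a randomized rule that keeps exactly $k$ groups. Ranking belongs to $\Psi$.

Changing the sign of a covariate changes the sign of the corresponding coordinates of $b$ and $v$. Hence, by Sec. S2, the success probability of $\psi\in\Psi$ in any model of $\mathcal M_j(h')$ equals

$$J(\psi;j,\xi)=(1-|\xi|)^{N/2}E_0\{\psi_jH(\xi,v_j)\}$$

for some $\xi$ with $|\xi|=h'$. We claim that

$$\max_{\psi\in\Psi}\ \min_{j,\ |\xi|=h}J(\psi;j,\xi)>\sigma(h).\tag{8}$$

*Step 1: if (8) fails, some mixture likelihood ratio is radial.* The set $\Psi$ is convex and weak-star compact. The function $J$ is affine and continuous in $\psi$, and continuous in $\xi$. If (8) fails, the minimax theorem gives a prior on $\{(j,\xi):|\xi|=h\}$ under which every $\psi\in\Psi$ has average success probability at most $\sigma(h)$. Averaging over permutations of the groups, we may take $j$ uniform and independent of $\xi$.

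Let $\nu$ be the law of $\xi$, and put $\bar H(v)=\int H(\xi,v)\,\nu(d\xi)$. This function is continuous and even in each coordinate. Ranking attains $\sigma(h)$, so it maximizes $E_0\sum_j\psi_j\bar H(v_j)$ over $\Psi$. It must therefore almost surely select $k$ groups with the largest values of $\bar H(v_j)$.

Suppose $\|v\|=\|v'\|\in(0,1)$ and $\bar H(v)<\bar H(v')$. With positive probability, the vector with the $k$th largest norm is close to $v$ and the next one is close to $v'$. This contradicts the preceding paragraph. So $\bar H(v)$ depends only on $\|v\|$ in the open unit ball.

*Step 2: no such mixture is radial.* Let $\xi\sim\nu$ and $Z=Z(\xi)/\sqrt h$. Then $\bar H$ is the moment generating function of $\sqrt{hW}Z$, so the second and fourth moments of $Z$ are rotation invariant. Put $A=Z_1^2$ and $D=\sum_{i\ge2}Z_i^2$. Since $A+D\sim\chi^2_N$,

$$ED=\frac{N(q-1)}q,\qquad ED^2=\frac{N(N+2)(q-1)(q+1)}{q(q+2)},\qquad E(AD)=\frac{N(N+2)(q-1)}{q(q+2)}.$$

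On the other hand, let $\zeta=1-\xi_1/h$. Given $\xi$, the variables $A$ and $D$ are independent, and $E(A\mid\xi)=N-(N-1)\zeta$. Also $D\sim\zeta\chi^2_{N-1}$ given $\xi$, by Lemma S3 with $(N-1,q-1)$ in place of $(N,q)$. Hence

$$E(AD)=N(N-1)E\zeta-(N-1)^2E\zeta^2=N\,ED-\frac{N-1}{N+1}\,ED^2.$$

Substitute the three moments and divide by $N(q-1)/\{q(q+2)\}$, which is positive because $q\ge2$. This gives

$$N+2=N(q+2)-\frac{(N-1)(N+2)(q+1)}{N+1}=N+\frac{2(q+1)}{N+1}.$$

Thus $q=N$, contrary to assumption. This proves (8).

*Step 3: stronger signals.* Take $\psi$ attaining the maximum in (8). By continuity, there is $\eta\in(0,1-h)$ such that $J(\psi;j,\xi)\ge\sigma(h)+\eta$ for all $j$ and $h\le|\xi|\le h+\eta$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)\sigma(h+\eta)>\sigma(h)$. Use $\psi$ with probability $\varepsilon$, and ranking otherwise. For every $h'\ge h$, the success probability is at least

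$$\min\{\sigma(h)+\varepsilon\eta,\ (1-\varepsilon)\sigma(h+\eta)\}>\sigma(h).\qquad∎$$

### S5. Proof of Theorem 4

In the one-sample problem, take $N=n$ and $u=\mathbf 1/\sqrt n$, and let $G$ be the triangular group. In the two-sample problem, also include the common translations in $G$, center the data so that $N=n-1$, and let $u$ be the normalized centered label vector.

In both cases $q<N$, and $\mathbf X$ has $N$ independent rows with laws $N_q(u_i\mu,\Sigma)$, where $\lambda=\mu^T\Sigma^{-1}\mu$. With $v=\mathbf Q^Tu$, we have $T^2=(N-1)\|v\|^2/(1-\|v\|^2)$. So $\phi^*=1\{\|v\|^2>c\}$ for some $c\in(0,1)$.

The proof of Lemma S2 lets us replace $\phi$ by an invariant test $\psi$, which is a function of $\mathbf Q$. We may assume that $\psi$ is not almost surely equal to $\phi^*$. For $\Sigma=I$ and $\mu=b$, the likelihood ratio with respect to $b=0$ is $\exp(v^T\mathbf Ub-\|b\|^2/2)$. As in Lemma S3,

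$$f(\xi):=E_0\{(\psi-\phi^*)K(\xi,v)\}=e^{|\xi|/2}\,\bar E_\xi(\psi-\phi^*).$$

The minimum $M$ of $f$ over $|\xi|\le\lambda_1$ is nonpositive, because $f\le0$ on $|\xi|=\lambda_0$.

For $|\xi|<\lambda_1$, apply Lemma 1 with $t=\lambda_1-|\xi|$. Then

$$e^{-tc/2}EK(\xi',v)-K(\xi,v)=\{e^{t(\|v\|^2-c)/2}-1\}K(\xi,v)$$

has the sign of $\|v\|^2-c$. As in Lemma S4,

$$f(\xi)>e^{-tc/2}Ef(\xi')\ge e^{-tc/2}M\ge M.$$

The minimum is therefore attained on $|\xi|=\lambda_1$. Since $M\le0$, some model with $\lambda=\lambda_1$ has $E\psi\le E\phi^*$. ∎

### S6. Proof of Corollary 1

By Theorem 2(b) and $\log s=o(n^{1-2\kappa})$, it suffices to evaluate $\log\omega$ at level $m/r$.

Put $\theta=h/(1-h)$. Given the covariates, the F statistic is noncentral F with noncentrality $\theta W$, where $W\sim\chi_N^2$. Thus, with independent variables on the right,

$$F\overset d=\frac{(\chi^2_{q-1}+g^2+2g\sqrt{\theta W}+\theta W)/q}{\chi^2_{N-q}/(N-q)}.$$

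For each $\varepsilon>0$, normal and chi-square tail bounds give a constant $c_\varepsilon>0$ such that, for large $n$,

$$P\big(|2g\sqrt{\theta W}+\theta W-Cn^{1-\kappa}|>\varepsilon n^{1-\kappa}\big)\le\exp(-c_\varepsilon n^{1-\kappa}).$$

This is negligible at speed $n^{1-2\kappa}$.

By the moderate deviation theorem for independent sums (Dembo and Zeitouni 1998, Theorem 3.7.1), the independent variables $n^\kappa(\chi^2_q/q-1)$ and $n^\kappa\{\chi^2_{N-q}/(N-q)-1\}$ satisfy large deviation principles at that speed. Their rate functions are $az^2/4$ and $(1-a)z^2/4$. The variable $n^\kappa(F-1)$ is exponentially equivalent to their difference plus $C/a$. By contraction, its rate function is

$$\frac{a(1-a)}4\Big(z-\frac Ca\Big)^2.$$

The null case is $C=0$. The critical value of $n^\kappa(F-1)$ at level $m/r$ therefore tends to $z_0=2\sqrt{B/\{a(1-a)\}}$. It follows that

$$-\frac{\log\omega}{n^{1-2\kappa}}\to\frac{a(1-a)}4\Big(\frac Ca-z_0\Big)_+^2=\Big(\frac C2\sqrt{\frac{1-a}a}-\sqrt B\Big)_+^2.\qquad∎$$
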